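\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Number of eigenvalues of an almost square Wishart matrix above a threshold:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majumdar and Vivo used a Coulomb gas saddle point to find the law $\mathcal{P}(N_+,N)$ of the
number $N_+$ of eigenvalues above $N\zeta$ of an $N\times N$ Wishart matrix built from $M$
samples, with $M-N\ge0$ bounded. We give a short, self-contained proof of their results, valid for
each Dyson index $\beta>0$. For each $\zeta>0$, two inequalities tested against one explicit density
give $\ln\mathcal{P}(N_+,N)=-\beta N^2\psi_\zeta(N_+/N)+O(N\ln N)$, uniformly in
$0\le N_+\le N$. For $0<\zeta<4$ we obtain the logarithmic singularity of the rate function
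$\psi_\zeta$ at its minimum. In the same range, one integration by parts identity shows that $N_+$
obeys a central limit theorem and has variance $(\beta\pi^2)^{-1}\ln N+O(1)$.
\end{abstract}

\maketitle

Principal Component Analysis takes $M$ measurements of $N$ observables, stored in an $M\times N$
matrix $\mathbf X$, and projects them on the leading eigenvectors of
$\mathbf X^\dagger\mathbf X$. A common rule keeps the directions whose eigenvalue exceeds a
threshold $\zeta N$~\cite{Guttman}. Noise alone also puts eigenvalues above the threshold. An
observed count $N_+$ must therefore be judged against its law $\mathcal P(N_+,N)$ for Gaussian
noise, when $\mathbf X^\dagger\mathbf X$ is a Wishart matrix. In a Bayesian test, this law is the
likelihood of the null model.

Majumdar and Vivo~\cite{MV} computed it for large $N$, following work on Gaussian
matrices~\cite{MNSV} (see~\cite{CP,MMSV} for extensions). They pass to a functional integral, read
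the shape of its saddle point from simulations, and solve a singular integral equation on two
intervals. They then infer the variance by using the rate function on the scale $\sqrt{\ln N}$,
which a large deviation estimate does not resolve.

Rigorous methods exist for separate parts of this picture. Large deviation principles for the
empirical measure~\cite{BG,HP} can be contracted to the fraction of eigenvalues in a
set~\cite{AM}. This gives bounds for open and closed sets of fractions, with a rate that remains to
be computed. Gaussian fluctuations have been derived from kernel asymptotics~\cite{Su} or
Riemann--Hilbert analysis~\cite{CG} for complex Wishart matrices, and from interlacing for real
ones~\cite{Dal}. For general $\beta$ and two soft edges they follow from the local law of
Bourgade, Mody and Pain~\cite{BMP}. The number variance is known to constant order, for all
$\beta$, in the circular ensemble and the Airy process~\cite{CMNN,Nik}. How much of this machinery
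does the Wishart problem need?

In this Letter we work directly with the joint density, using only one-variable complex analysis
and elementary inequalities. For the tails we apply two standard bounds of log-gas
theory~\cite{BG,Joh,MMS} at a single density, that of~\cite{MV}. We label this density by a
residue at the threshold (a similar parameter appears in~\cite{CP}), which makes the properties we
need visible by inspection. No topology on measures, integral equation or Selberg integral enters.
For the typical fluctuations we use the loop equation~\cite{Joh}, in the spirit of Stein's
method~\cite{LLW}. The idea of deriving a local law from its moments belongs to~\cite{BMP} (see
also~\cite{BH}); here we take an imaginary part, which removes the stability analysis. The bounded
remainder in the variance comes from adding one scale at a time, together with a complex
translation modeled on that of McBryan and Spencer~\cite{MS}.

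The statements we prove are the following. Fix $\beta>0$ and $\zeta>0$, and let $N\to\infty$ with
$M-N\ge0$ bounded. The eigenvalues have the joint law~\eqref{jpdf} below. Constants in $O$,
$\lesssim$ and $\asymp$ may depend on $\beta$, $\zeta$ and the bound on $M-N$. Write
$(y)_+=\max(y,0)$ and $t_0=-(4-\zeta)_+^2/(16\zeta)$. For $t_0\le t\le1$, let $a\le b$ be the roots
of $(x-\zeta)(x-4)=4\zeta t$, and set, for $x>0$,
\begin{equation}\label{ft}
f_t(x)=\frac1\pi\left(\frac{1-t}{x}+\frac{t}{x-\zeta}-\frac14\right)_+^{1/2},\qquad
\kappa(t)=\int_\zeta^\infty f_t(x)\,dx,\qquad
h(t)=\int_a^\zeta\sqrt{\frac{(x-a)(x-b)}{x(x-\zeta)}}\,dx .
\end{equation}
The last integral is oriented, so that $h<0$ when $a>\zeta$. We shall see that $\kappa(t)$ is an
increasing bijection onto $[0,1]$, so $h$ is also a function of $\kappa$. The function $f_0$ is the
Mar\v cenko--Pastur density~\cite{MP}. Its mass beyond the threshold, $\kappa^\star=\kappa(0)$, is
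$[4\arccos(\sqrt\zeta/2)-\sqrt{\zeta(4-\zeta)}\,]/2\pi$ for $\zeta<4$ and zero otherwise.

(i) For every $\zeta>0$, uniformly in $k=0,1,\dots,N$,
\begin{equation}\label{ldp}
\ln\mathcal P(k,N)=-\beta N^2\psi_\zeta(k/N)+O(N\ln N),\qquad
\psi_\zeta(\kappa)=\frac12\int_{\kappa^\star}^{\kappa}h\,d\kappa' .
\end{equation}
This $\psi_\zeta$ is the rate function of~\cite{MV}; their expression is Eq.~\eqref{closed} below.

(ii) If the threshold lies inside the spectrum, $0<\zeta<4$, then
\begin{equation}\label{sing}
\psi_\zeta(\kappa^\star+\delta)\sim\frac{\pi^2\delta^2}{2\ln(1/|\delta|)}\qquad(\delta\to0).
\end{equation}

(iii) If $0<\zeta<4$, then
\begin{equation}\label{var}
\av{N_+}=\kappa^\star N+O(1),\qquad
\Delta(N):=\operatorname{Var}N_+=\frac{\ln N}{\beta\pi^2}+O(1),
\end{equation}
and $(N_+-\kappa^\star N)/\sqrt{\Delta(N)}$ converges in law to a standard Gaussian variable.

Our only input from random matrix theory is the joint density of the eigenvalues
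$\lambda_i$~\cite{James}. In the variables $x_i=\lambda_i/N>0$ it is that of a Coulomb gas,
\begin{equation}\label{jpdf}
p=\frac{1}{Z_N}\,e^{-\beta H/2}\prod_i x_i^{\gamma-1},\qquad
H=N\sum_i x_i-\sum_{i\ne j}\ln|x_i-x_j|,\qquad \gamma=\frac\beta2(M-N+1).
\end{equation}
The values $\beta=1,2,4$ correspond to real, complex and quaternion Gaussian entries with
$\av{|X_{ij}|^2}=1$. For other $\beta$, Eq.~\eqref{jpdf} defines the model. Thus
$\mathcal P(k,N)=Z_{N,k}/Z_N$, where $Z_{N,k}$ is the normalizing integral restricted to
configurations with exactly $k$ charges beyond $\zeta$.

We first collect the properties of $f_t$. Since $a+b=4+\zeta$, $ab=4\zeta(1-t)$ and
$(\zeta-a)(b-\zeta)=4\zeta t$, we have $0\le a\le\zeta\le b$ for $t\ge0$, and $\zeta<a\le b$ for
$t<0$. For $\Im z>0$ define, with principal square roots,
\begin{equation}\label{G}
r_t(z)=\sqrt{\frac{z-a}{z}}\sqrt{\frac{z-b}{z-\zeta}},\qquad G_t=\frac{1-r_t}{2},
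\qquad\text{so that}\qquad G_t-G_t^2=\frac{1-t}{z}+\frac{t}{z-\zeta}.
\end{equation}
Both fractions under the roots have nonnegative imaginary part, so $\Im G_t\le0$. Also $G_t\sim1/z$
at infinity. By Nevanlinna's representation, $G_t(z)=\int d\mu(x)/(z-x)$ for a probability measure
$\mu$. Now $G_t$ is continuous up to the real axis, apart from inverse square roots at $0$ and
$\zeta$, so $\mu$ has the density $\Im r_t(x+\ii0)/2\pi=f_t(x)$. It lives on
$[0,a]\cup[\zeta,b]$ for $t\ge0$, and on $[0,\zeta]\cup[a,b]$ for $t<0$.

Uniformly in $t$ we have $b\le4+\zeta$ and $f_t\lesssim x^{-1/2}+|x-\zeta|^{-1/2}$. Hence
$\kappa(t)$ is continuous and $f_t$ is bounded in $L^{3/2}$. For $x>\zeta$, the expression under
the root in $f_t$ increases strictly with $t$. So $\kappa(t)$ increases strictly, from $0$ at
$t=t_0$, where the right interval is a point, to $1$ at $t=1$, where the left one is.

Next we introduce the logarithmic potential, the effective potential and the energy of $f_t$:
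\[
L_t(z)=\int\ln|z-y|\,f_t(y)\,dy,\qquad V_t(x)=x-2L_t(x),\qquad
\mathcal E(t)=\int(x-L_t)f_t\,dx .
\]
By H\"older's inequality, $L_t$ is continuous, $|L_t(x)|\lesssim\ln(2+x)$ for $x\ge0$, and
\begin{equation}\label{holder}
0\le L_t(x+\ii\epsilon)-L_t(x)
=\frac12\int\ln\Big(1+\frac{\epsilon^2}{(x-y)^2}\Big)f_t(y)\,dy\lesssim\epsilon^{1/3}.
\end{equation}
Moreover $V_t'(x)=\Re r_t(x+\ii0)$. This vanishes on the two intervals and is positive beyond $b$.
In the gap it is positive if $a<\zeta$ and negative if $a>\zeta$, and its integral over the gap is
$h(t)$. Therefore, for $x>0$,
\begin{equation}\label{EL}
V_t(x)\ge\ell_t(x):=V_t(0)+h(t)\,\mathbf 1_{x>\zeta},\qquad\text{with equality where }f_t>0 .
\end{equation}

We can now prove (i). Given $k$, choose $t$ with $\kappa(t)=k/N$. For the upper bound on $Z_{N,k}$,
recall that $\ln|x+\ii\epsilon|=\int_0^\infty(e^{-s}-e^{-\epsilon s}\cos sx)\,ds/s$. So every
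compactly supported signed measure $\nu$ of total mass zero, with Fourier transform $\hat\nu$,
satisfies
\begin{equation}\label{neg}
\iint\ln|x-y+\ii\epsilon|\,d\nu(x)\,d\nu(y)
=-\int_0^\infty e^{-\epsilon s}|\hat\nu(s)|^2\,\frac{ds}{s}\le0 .
\end{equation}
Taking $\nu=\sum_i\delta_{x_i}-Nf_t\,dx$ and $\epsilon=N^{-3}$, and using~\eqref{holder}, we get
\[
\sum_{i\ne j}\ln|x_i-x_j|\le\sum_{i,j}\ln|x_i-x_j+\ii\epsilon|-N\ln\epsilon
\le2N\sum_iL_t(x_i)-N^2\!\int L_tf_t\,dx+O(N\ln N).
\]
When exactly $k$ charges exceed $\zeta$, Eq.~\eqref{EL} gives
$\sum_i\ell_t(x_i)=N\int V_tf_t\,dx$. Hence
\[
H\ge N^2\mathcal E(t)+N\sum_i(V_t-\ell_t)(x_i)-O(N\ln N).
\]
The terms of the sum are nonnegative, so we may drop the factor $N$ in front of it. Since
$\int_0^\infty x^{\gamma-1}e^{-\beta(V_t-\ell_t)/2}dx\lesssim1$, it follows that
$\ln Z_{N,k}\le-\beta N^2\mathcal E(t)/2+O(N\ln N)$.

For the lower bound, cut $[0,4+\zeta]$ into consecutive intervals $I_1,\dots,I_N$ of $f_t$-mass
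$1/N$. Under the probability density $q=\prod_iNf_t(x_i)\mathbf 1_{I_i}(x_i)$, exactly $k$ charges
exceed $\zeta$. The mean of $H$ under $q$ differs from $N^2\mathcal E(t)$ only through the missing
squares $I_i\times I_i$, so $\av{H}_q\le N^2\mathcal E(t)+N\ln(4+\zeta)$. Jensen's inequality gives
\[
\ln Z_{N,k}\ge-\frac\beta2\av{H}_q+(\gamma-1)NL_t(0)-N\!\int f_t\ln(Nf_t)\,dx
\ge-\frac\beta2N^2\mathcal E(t)-O(N\ln N).
\]
For $t=0$, the constant $V_0(0)$ can replace $\ell_0$ in~\eqref{EL}. Neither bound then needs the
constraint, and $\ln Z_N=-\beta N^2\mathcal E(0)/2+O(N\ln N)$. This proves the estimate
in~\eqref{ldp} with $\psi_\zeta=[\mathcal E(t)-\mathcal E(0)]/2$.

To identify this function, let $g=f_{t'}-f_t$. By~\eqref{EL}, and by~\eqref{neg} with
$\epsilon\to0$,
\[
\mathcal E(t')-\mathcal E(t)=\int V_t\,g\,dx-\iint\ln|x-y|\,g(x)g(y)\,dx\,dy
\ge h(t)\,[\kappa(t')-\kappa(t)] .
\]
So $\mathcal E$ is a convex function of $\kappa$ with the bounded subgradient $h$. It is therefore
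an integral of $h$, which completes the proof of~\eqref{ldp}.

The closed form follows from $2\mathcal E=\int(x+V_t)f_t\,dx$. Expanding~\eqref{G} at infinity gives
$\int xf_t\,dx=1+t\zeta$. By~\eqref{EL}, $\int V_tf_t\,dx=V_t(b)-(1-\kappa)h$, and $L_t'=G_t$
beyond $b$. Finally $\mathcal E(0)=3/2$, because $L_0(0)=-1$ (substitute $x=2+2\cos\varphi$). Thus
\begin{equation}\label{closed}
\psi_\zeta(\kappa)=\frac14\left[t\zeta+b-2-(1-\kappa)h-2\ln b
+2\int_b^\infty\Big(G_t(x)-\frac1x\Big)dx\right].
\end{equation}
With $b=4+\zeta-a$ and $t\zeta=\zeta-ab/4$, this is Eq.~(18) of~\cite{MV}, in both phases.

For the rest of the Letter let $0<\zeta<4$ and $\rho=f_0(\zeta)$, so that
$4\pi^2\rho^2=(4-\zeta)/\zeta$. To prove (ii), let $t\to0$. Then $a\to\zeta$, $b\to4$ and
\[
h\sim2\pi\rho\int_a^\zeta\sqrt{\frac{x-a}{\zeta-x}}\,dx=\pi^2\rho\,(\zeta-a)\sim\frac t\rho .
\]
On $(0,\zeta)$ we have $f_t=f_0\,(1-y)_+^{1/2}$ with $y=4\zeta t/[(4-x)(\zeta-x)]$. The quantity
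$1-(1-y)_+^{1/2}$ is $y/2+O(y^2)$ where $\zeta-x>|t|$, and $O(1+|y|^{1/2})$ elsewhere. Hence
\[
\delta=\kappa(t)-\kappa^\star=\int_0^\zeta(f_0-f_t)\,dx
=\frac{t}{2\pi^2\rho}\ln\frac1{|t|}+O(|t|).
\]
So $h\sim2\pi^2\delta/\ln(1/|\delta|)$, and integration gives~\eqref{sing}.

We turn to (iii), which rests on one identity. Put $m=G_0$, $r=r_0=1-2m$ and
\[
S(z)=\sum_i\frac1{z-x_i},\qquad D=S-Nm,\qquad v_z(x)=\frac1{z-x}-\frac1z,\qquad
\nabla_vF=\sum_iv(x_i)\,\partial_iF .
\]
Here $F$ is any smooth complex function of the charges, bounded and with bounded gradient.
From~\eqref{jpdf},
\[
\frac1p\sum_i\partial_i\big[v_z(x_i)p\big]
=-S'+(\gamma-1)\frac Sz-\frac{\beta N}2\Big(S-\frac Nz\Big)+\frac\beta2\,(S^2+S').
\]
Multiply by $Fp$ and integrate by parts. There is no boundary term, as $v_z(0)=0$ and $\gamma>0$.
Since $m-m^2=1/z$, the result is
\begin{equation}\label{loop}
\av{[D(D-Nr)+B]F}=-\frac2\beta\av{\nabla_{v_z}F},\qquad
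B=\Big(1-\frac2\beta\Big)S'+\frac{2(\gamma-1)}{\beta z}S .
\end{equation}
We use it in the cone $|\Re z-\zeta|\le\eta:=\Im z$. The function $m$ is analytic at infinity, and
continues analytically through $\zeta$ with $r(\zeta)=2\pi\ii\rho$. In the cone we therefore have
$|r|\asymp1$, $|m|\asymp|\Im m|\asymp|z|^{-1}$ and $|m'|\lesssim|z|^{-2}$, with
$|z|\asymp1+\eta$. Below, $\|F\|_j=\av{|F|^j}^{1/j}$. The symbol $O(\cdot)$ denotes a deterministic
error, and $O_2(\cdot)$ an error measured in $\|\cdot\|_2$.

The first consequence of~\eqref{loop} is a local law. The weight
$\omega=-\Im(D-Nr)=|\Im S|+N|\Im m|$ is positive. We have $\sum_i|z-x_i|^{-2}\le\omega/\eta$ and
$|S/z|\le N/(\eta|z|)\lesssim\omega/\eta$, so $|B|\lesssim\omega/\eta$. Also $|v_z|\le2/\eta$. The
imaginary part of~\eqref{loop} with $F=\bar D|D|^2$ then gives
\[
\av{\omega|\eta D|^4}\lesssim\av{\omega|\eta D|^3}+\av{\omega|\eta D|^2},
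\]
and so $\av{\omega|\eta D|^4}\lesssim\av\omega$ by Young's inequality. For $\eta\ge1/(2N)$ we have
$1\le\omega/(N|\Im m|)\lesssim1+|\eta D|$, whence $\av{|\eta D|^4}\lesssim1+\av{|\eta D|}$. This
bounds $\|\eta D\|_4$. With Cauchy's formula on a circle of radius $\eta/2$, we obtain
\begin{equation}\label{local}
\|D(z)\|_4\lesssim\eta^{-1},\qquad\|D'(z)\|_4\lesssim\eta^{-2}
\qquad(z=\zeta+\ii\eta,\ \eta\ge1/N).
\end{equation}
From here on $z=\zeta+\ii\eta$. For $\eta\ge1/N$, Eq.~\eqref{local} gives
$D^2+B=O(N/|z|^2)+O_2(\eta^{-2})$, so~\eqref{loop} becomes linear in $D$:
\begin{equation}\label{lin}
\av{DF}=\frac{2}{\beta Nr}\av{\nabla_{v_z}F}
+O\Big(\frac{|\av F|}{|z|^2}+\frac{\|F\|_2}{N\eta^2}\Big).
\end{equation}

To pass from $D$ to $N_+$, we smooth the count on the scale $\eta$:
\[
n_\eta=\sum_i\phi_\eta(x_i)-N\!\int\phi_\eta f_0\,dx,\qquad\phi_\eta(x)=\frac1\pi\arg(z-x).
\]
Then $n_0=N_+-\kappa^\star N$, $n_\infty=0$ and $\partial_\eta n_\eta=\Re D/\pi$. Also
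$\partial_in_\eta=P_\eta(x_i)$, where $P_\eta(x)=\eta/(\pi|z-x|^2)$ is the Poisson kernel. The
inequality $0\le\arctan(1/s)-s/(1+s^2)\lesssim1/(1+s^2)$, with $s=|x-\zeta|/\eta$, says that
$|\phi_0-\phi_\eta+\eta\,\partial_\eta\phi_\eta|\lesssim\eta P_\eta$. Hence
$|n_0-n_\eta|\lesssim\eta(|D|+\omega)$. We use this at $\eta=1/N$, and integrate~\eqref{local} above
that height, to get
\begin{equation}\label{rough}
\|n_0-n_\eta\|_2\lesssim1+\ln(N\eta)\qquad(\eta\ge1/N).
\end{equation}
Integrating~\eqref{lin} with $F=1$ gives $\av{n_\eta}=O(1)$ for $\eta\ge1/N$. Together
with~\eqref{rough}, this proves the formula for the mean in~\eqref{var}.

Now let $u_\eta=-2\Re(v_z/r)/(\pi\beta N)$. Applying~\eqref{lin} to the real and imaginary parts of
$F-\av F$ gives
\begin{equation}\label{cov}
-\operatorname{Cov}(\partial_\eta n_\eta,F)=\av{\nabla_{u_\eta}F}
+O\Big(\frac{\|F\|_2}{N\eta^2}\Big)\qquad(\eta\ge1/N).
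\end{equation}
We need two facts about $u_\eta$. For $1/N\le\epsilon\le\eta$ and $w=\zeta+\ii\epsilon$,
\begin{align}
N\rho\,u_\eta(\zeta)&=\frac{\mathbf 1_{\eta\le1}}{\beta\pi^2\eta}+O(|z|^{-2}),\label{u1}\\
\nabla_{u_\eta}n_\epsilon&=\frac{\mathbf 1_{\eta\le1}}{\beta\pi^2(\eta+\epsilon)}+O(|z|^{-2})
+O_2\Big(\frac{|w|}{N|z|\eta\epsilon}\Big).\label{u2}
\end{align}
The first follows from $v_z(\zeta)=\zeta/(\ii\eta z)$ and $zr=2\pi\ii\zeta\rho+O(\eta)$. For the
second, partial fractions give
\[
\nabla_{v_z}n_\epsilon=\frac{K(\bar w)-K(w)}{2\pi\ii z},\qquad K(y)=\frac{yS(y)-zS(z)}{z-y},
\]
and we insert $S=Nm+D$, with $m(\bar w)=\overline{m(w)}$. By~\eqref{local}, the part $D$ contributes
$O_2(|w|/(\eta\epsilon))$ to $K$: use the bound on $D$ if $|z-y|\ge\eta/2$, and the bound on $D'$
otherwise. For $\eta\le1$, the part $Nm$ contributes $O(N)$ to $K(w)$ and
$2\pi\zeta\rho N/(\eta+\epsilon)+O(N)$ to $K(\bar w)$. For $\eta>1$ it contributes $O(N/\eta)$ to
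both. This proves~\eqref{u2}.

These estimates say that a smoothed count obeys the Gaussian rule of integration by parts. Fix
$1/N\le\epsilon\le N^{-1/4}$, and set $Y=n_\epsilon-\av{n_\epsilon}$ and
$U=\int_\epsilon^\infty u_\eta\,d\eta$. The integral converges because $|v_z(x)|\le x/\eta^2$, and
$|U'|\lesssim1/(N\epsilon)$ because $|v_z'|\le\eta^{-2}$. Integrating~\eqref{cov}--\eqref{u2} over
$\eta\ge\epsilon$, we find
\[
\av{YF}=\av{\nabla_UF}+O\Big(\frac{\|F\|_2}{N\epsilon}\Big),\qquad
N\rho\,U(\zeta)=\sigma^2+O(1),\qquad
\nabla_UY=\sigma^2+O_2\Big(\frac{\ln N}{N\epsilon}\Big),
\]
for a number $\sigma^2=\ln(1/\epsilon)/(\beta\pi^2)+O(1)$. Let
$e_\theta=\exp(\ii\theta Y+\theta^2\sigma^2/2)$, which is bounded for $|\theta|\lesssim1/\sigma$.
Replacing $F$ by $e_\theta F$ gives, in that range,
\begin{equation}\label{flow}
\frac{d}{d\theta}\av{e_\theta F}=\ii\av{e_\theta\nabla_UF}
+O\Big(\frac{\ln N}{N\epsilon}\,\|F\|_2\Big).
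\end{equation}
Take $F=1$ and $\epsilon=(\ln N)/N$. Then $\av{e_{s/\sigma}}\to1$ for each fixed real $s$, so
$Y/\sigma$ is asymptotically a standard Gaussian. Here $\sigma^2\sim\ln N/(\beta\pi^2)$, while
$\|n_0-Y\|_2\lesssim\ln\ln N$ by~\eqref{rough}. This proves the central limit theorem, with the
normalization $\ln N/(\beta\pi^2)$.

Only the variance remains. For it we need the mean density $\varrho_N(x)=\av{\sum_i\delta(x-x_i)}$
at the threshold itself:
\begin{equation}\label{dens}
\varrho_N(\zeta)=N\rho\,[1+O(1/\ln N)].
\end{equation}
The reason is that $Y$ displaces the charges near $\zeta$ by a Gaussian amount. The factor
$e_\theta$ gives this displacement an imaginary mean, which lets us lift $z$ about $\sigma$ mean
spacings off the real axis.

In detail, take $\epsilon=N^{-1/4}$ and let $A=\sup_{\eta>0}\av{|\Im S(z)|}/N$. This is finite,
because $\av{|\Im S|}=\pi\int P_\eta\varrho_N\,dx$ and $\varrho_N$ is integrable and continuous on
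$(0,\infty)$. Start from any $z_0=\zeta+\ii\eta_0$ with $\eta_0>0$, and move along
$z_\theta=z_0+\ii\theta U(\zeta)$ for $0\le\theta\le1/\sigma$. By~\eqref{flow},
\[
\frac d{d\theta}\av{e_\theta S(z_\theta)}
=\ii\Big\langle e_\theta\sum_i\frac{U(x_i)-U(\zeta)}{(z_\theta-x_i)^2}\Big\rangle
+O\Big(\frac{\ln N}{N^{3/4}}\|S(z_\theta)\|_2\Big)
=O\Big(\frac{\ln N}{N^{3/4}}\Big\|\sum_i\frac1{|z_\theta-x_i|}\Big\|_2\Big).
\]
By Cauchy--Schwarz, the square of the last norm is at most
$N^2A/\Im z_\theta\lesssim N^3A/\theta$. So $\av{e_\theta S(z_\theta)}$ changes by
$O(A^{1/2}N^{3/4}\ln N)$ along the path.

At the endpoint $\theta=1/\sigma$, the height is $\eta\gtrsim\sigma/N$, so~\eqref{lin} applies for
large $N$. We have $|\nabla_{v_z}e_\theta|\lesssim(\theta/\eta)\sum_iP_\epsilon(x_i)$, and this sum
has mean $O(N)$ by~\eqref{local}. Thus
\[
|\av{e_\theta D(z_\theta)}|\lesssim\frac\theta\eta+1+\frac1{N\eta^2}\lesssim\frac N{\sigma^2}.
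\]
Also $\av{e_\theta}=1+O(N^{-3/4}\ln N)$ by~\eqref{flow}, and $Nm(z_\theta)=Nm(z_0)+O(\sigma)$.
Altogether, uniformly in $\eta_0$,
\[
\av{S(z_0)}=Nm(z_0)+O\big(N/\ln N+A^{1/2}N^{3/4}\ln N\big).
\]
Taking the supremum gives $A\lesssim1+A^{1/2}$, so $A\lesssim1$. Letting $\eta_0\to0$ in the
imaginary part proves~\eqref{dens}.

We now build the variance one scale at a time. Apply~\eqref{cov} to $F=n_{\eta'}-n_\eta$ and let
$\eta'\to0$. Then $n_{\eta'}\to n_0$ boundedly, and
$\av{\nabla_{u_\eta}n_{\eta'}}=\int u_\eta P_{\eta'}\varrho_N\,dx\to u_\eta(\zeta)\varrho_N(\zeta)$.
Using~\eqref{rough}, \eqref{u1}, \eqref{u2} and~\eqref{dens}, we obtain for $\eta\ge1/N$
\begin{align*}
\frac d{d\eta}\operatorname{Var}(n_0-n_\eta)
&=2u_\eta(\zeta)\varrho_N(\zeta)-2\av{\nabla_{u_\eta}n_\eta}
+O\Big(\frac{\|n_0-n_\eta\|_2}{N\eta^2}\Big)\\
&=\frac{\mathbf 1_{\eta\le1}}{\beta\pi^2\eta}\Big[1+O\Big(\frac1{\ln N}\Big)\Big]
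+O\Big(\frac1{|z|^2}+\frac{1+\ln(N\eta)}{N\eta^2}\Big).
\end{align*}
Over $\eta\ge1/N$, the main term integrates to $\ln N/(\beta\pi^2)$ and each error to $O(1)$. The
variance on the left is $O(1)$ at $\eta=1/N$, by~\eqref{rough}, and tends to $\Delta(N)$ as
$\eta\to\infty$. This completes the proof of (iii).

To sum up, the tails of $N_+$ for almost square Wishart matrices follow from the
inequality~\eqref{EL}, and the slope of the rate function is half the step in the effective
potential across the gap. For a threshold inside the spectrum, the mean, the Gaussian limit and the
variance all follow from the identity~\eqref{loop}. Neither argument distinguishes the three
classical values of $\beta$ from the others.

The Gaussian limit proved here is a limit in law. It can be made pointwise with Theorem~1.1 of the
recent preprint~\cite{Nik}, which was not used above. That theorem implies that $N_+$ is
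distributed as a sum of independent Bernoulli variables. Granting it, Eq.~\eqref{var} and the local
limit theorem for such sums~\cite{Bender} give
$\sqrt{2\pi\Delta}\,\mathcal P(k,N)=\exp[-(k-\kappa^\star N)^2/2\Delta]+o(1)$ uniformly in $k$, for
$0<\zeta<4$. Two questions lie beyond this Letter: whether the method can identify the constant
term of $\Delta(N)$, and whether it stays as short when $M/N$ tends to a limit larger than one.

\end{document}
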